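\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\biboptions{sort&compress}
\journal{ }

\begin{document}

\begin{frontmatter}

\title{A short proof of the protocol selection theorem for second-order consensus
on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For double-integrator agents on a connected weighted undirected graph with positive
tunable gains, Wang, Zhou, Zhang, Liu and Zheng computed the $\mathcal{L}_2$ gain from
the disturbance to the consensus error under the absolute and the relative velocity
protocols. They deduced that the first protocol is at least as good when the smallest
non-zero Laplacian eigenvalue $\lambda_2$ is below one, and the second when it is
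above one. This paper gives a short proof of both formulas and of the selection rule
under the same assumptions. When frequency is measured in units of the natural
frequency, the gain of each mode is visibly non-increasing in its stiffness and in its
damping. This observation identifies the worst mode and yields the selection rule
before any peak is computed. One completed square then gives both formulas. The proof
needs no differentiation of the frequency response and no classification of the
Laplacian eigenvalues.
\end{abstract}

\begin{keyword}
Multi-agent systems \sep Second-order consensus \sep $H_\infty$ norm \sep
Algebraic connectivity \sep Protocol selection
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:1}

A multi-agent system (MAS) of double integrators needs velocity feedback in order to
reach consensus, and there are two classical ways to supply it. In the absolute
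velocity protocol \cite{Xie2007}, an agent damps its own velocity. In the relative
velocity protocol \cite{Ren2007}, it damps the differences between its velocity and
those of its neighbors. On a connected undirected graph either choice leads to
consensus, so it is natural to compare them by their response to disturbances.

The influence of the graph on this response has been studied by several authors. For
identical linear agents on an undirected graph, the $H_\infty$ problem splits into
small problems indexed by the Laplacian eigenvalues; see, e.g., \cite{Li2011}. In
\cite{Oh2014}, a condition that can be checked by a linear matrix inequality was given
under which enlarging the smallest non-zero eigenvalue $\lambda_2$ improves
disturbance attenuation. Closed-form $H_\infty$ norms for mechanical and power networks
with uniform parameters were obtained in \cite{Pirani2017a,Pirani2017b}, for outputs
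made of positions alone or velocities alone. The method in \cite{Pirani2017b} is to
locate the peak of each mode by differentiation and then compare the peak values.

Wang, Zhou, Zhang, Liu and Zheng \cite{Wang2022} took position and velocity errors
together as the output. For connected undirected graphs and positive tunable gains,
they found the exact $\mathcal{L}_2$ gains of both protocols and showed that the sign
of $\lambda_2-1$ decides which one to use. Their proof also computes first and compares
afterwards. The peak of a mode is given by a formula with two branches, so the
comparison takes a four-part monotonicity lemma, proved with first and second
derivatives, and three cases for each protocol according to how the spectrum is divided
between the branches. Three further cases give the selection rule. This is the only
earlier proof known to us. All our comparisons refer to the arXiv text of December
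2022.

In this paper we compare first and compute afterwards. Theorems~\ref{thm:1}--\ref{thm:3}
below are the three theorems of \cite{Wang2022}, with unchanged hypotheses. Our
contribution is their proof, which is simpler in three respects:
\begin{itemize}
\item[1)] One substitution shows that the peak gain of a mode is monotone in stiffness
and damping. It replaces the monotonicity lemma and both case analyses of the spectrum.
\item[2)] The selection rule is reduced to comparing two damping coefficients, and no
longer depends on the formulas for the gains.
\item[3)] Only one scalar extremum has to be evaluated, and this is done by completing
a square.
\end{itemize}
The tools themselves are classical. The modal decomposition is the one used in
\cite{Li2011,Pirani2017b,Wang2022}, and dividing the frequency by the natural frequency
is a textbook device of vibration theory \cite{DenHartog}. No lemma of
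\cite{Wang2022} is used.

Section~\ref{sec:2} fixes the setting, and Section~\ref{sec:3} contains the proofs.
Section~\ref{sec:4} gives examples that can be checked by hand, and
Section~\ref{sec:5} concludes.

\medskip
\noindent\textbf{Notations}: We write $I_n$ for the identity matrix of order $n$,
$\mathbf{1}_n$ for the column vector of $n$ ones, and $\mathbf{j}=\sqrt{-1}$. The
transpose, conjugate transpose and largest singular value of a matrix $X$ are $X^\top$,
$X^H$ and $\sigma_{\max}(X)$.

\section{Preliminaries and problem statement}\label{sec:2}

\subsection{Preliminaries}

Throughout, $\mathcal{G}$ is a connected undirected graph on $n\geq2$ vertices, with
weights $a_{ij}=a_{ji}\geq0$ that are positive exactly on the edges. Its Laplacian
matrix $L$ is given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. It is symmetric and satisfies
$x^\top Lx=\frac12\sum_{i,j}a_{ij}(x_i-x_j)^2$, so it is positive semi-definite with
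kernel spanned by $\mathbf{1}_n$. We list its eigenvalues as
$0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$ and fix corresponding real orthonormal
eigenvectors $q_1=\mathbf{1}_n/\sqrt n,\ q_2,\dots,q_n$. The matrix that subtracts the
average from a vector is then
\begin{equation}\label{eq:Phi}
\Phi_n=I_n-\frac1n\mathbf{1}_n\mathbf{1}_n^\top=\sum_{i=2}^n q_iq_i^\top .
\end{equation}

\begin{definition}[\cite{Zhou1996}]\label{def:norm}
A proper rational matrix $T(s)$ is stable if all its poles have negative real parts.
Its $H_\infty$ norm is then
$\|T(s)\|_\infty=\sup_{\upsilon\in\mathbb{R}}\sigma_{\max}[T(\mathbf{j}\upsilon)]$.
\end{definition}

For a system with a stable transfer matrix and zero initial state, this norm equals the
$\mathcal{L}_2$ gain, that is, the supremum of
$\|y\|_{\mathcal{L}_2}/\|\omega\|_{\mathcal{L}_2}$ over non-zero inputs
$\omega\in\mathcal{L}_2[0,\infty)$ with outputs $y$ \cite{Zhou1996}.

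\subsection{Problem statement}

The agents have scalar positions $x_i$, velocities $v_i$, controls $u_i$ and
disturbances $\omega_i\in\mathcal{L}_2[0,\infty)$, and obey
\begin{equation}\label{eq:mas}
\dot x_i=v_i,\qquad \dot v_i=u_i+\omega_i,\qquad i=1,\dots,n.
\end{equation}
For tunable gains $\alpha,\beta>0$, the absolute and the relative velocity protocols
are, in vector form,
\begin{align}
u&=-\alpha Lx-\beta v,\label{eq:abs}\\
u&=-\alpha Lx-\beta Lv.\label{eq:rel}
\end{align}
The consensus error $y$ collects the deviations of the positions and of the velocities
from their averages. Both closed loops therefore read
\begin{equation}\label{eq:loop}
\ddot x+D\dot x+\alpha Lx=\omega,\qquad
y=\begin{bmatrix}\Phi_nx\\ \Phi_n\dot x\end{bmatrix},
\end{equation}
with $D=\beta I_n$ under \eqref{eq:abs} and $D=\beta L$ under \eqref{eq:rel}. We call
the respective transfer matrices from $\omega$ to $y$ $T_1(s)$ and $T_2(s)$. The
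problem is to evaluate and compare their norms.

\begin{definition}[\cite{Wang2022}]\label{def:out}
Protocol \eqref{eq:abs} \emph{outperforms} protocol \eqref{eq:rel} if
$\|T_1(s)\|_\infty\leq\|T_2(s)\|_\infty$, and \eqref{eq:rel} outperforms
\eqref{eq:abs} if the reverse inequality holds. They \emph{perform equally well} if the
two norms coincide.
\end{definition}

\section{Main results}\label{sec:3}

A scalar oscillator $\ddot\xi+d\dot\xi+k\xi=w$ with stiffness $k>0$, damping $d>0$ and
output $(\xi,\dot\xi)$ has squared gain
$(1+\upsilon^2)/[(k-\upsilon^2)^2+d^2\upsilon^2]$ at the frequency $\upsilon$. With
$z=\upsilon^2$, the reciprocal of its squared peak gain is
\begin{equation}\label{eq:mu}
\mu(k,d)=\inf_{z\geq0}\frac{(k-z)^2+d^2z}{1+z}.
\end{equation}
We begin with two lemmas. The first describes $\mu$, and the second reduces the network
to one oscillator.

\begin{lemma}\label{lem:1}
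For $k,d>0$, the function $\mu$ has the following properties.
\begin{itemize}
\item[1)] $\mu(k,d)$ is non-decreasing in $k$ and in $d$.
\item[2)] $\mu(k,d)=k^2-c^2>0$, where
\begin{equation}\label{eq:c}
c=\begin{dcases}
\sqrt{(k+1)^2-d^2}-1, & \text{if } d<\sqrt{k^2+2k},\\
0, & \text{if } d\geq\sqrt{k^2+2k}.
\end{dcases}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
1) Substituting $z=k\tau$ in \eqref{eq:mu} and cancelling a factor $k$ gives
\begin{equation}\label{eq:scaled}
\mu(k,d)=\inf_{\tau\geq0}\frac{k(1-\tau)^2+d^2\tau}{k^{-1}+\tau}.
\end{equation}
For fixed $\tau$, raising $k$ or $d$ cannot decrease the non-negative numerator and
cannot increase the positive denominator.

2) Let $e=(c+1)^2+d^2-(k+1)^2$. Then
\begin{equation}\label{eq:square}
(k-z)^2+d^2z=(k^2-c^2)(1+z)+(z-c)^2+ez,
\end{equation}
since both sides expand to $z^2+(d^2-2k)z+k^2$. On the first branch of \eqref{eq:c} we
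have $0<c<k$ and $e=0$, and on the second we have $c=0$ and $e\geq0$. Hence
$(z-c)^2+ez$ is non-negative for $z\geq0$ and vanishes at $z=c$. Dividing
\eqref{eq:square} by $1+z$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:2}
For a connected undirected graph $\mathcal{G}$ and $\alpha,\beta>0$, the matrices
$T_1(s)$ and $T_2(s)$ are stable, and
\begin{equation}\label{eq:reduction}
\|T_1(s)\|_\infty=\frac{1}{\sqrt{\mu(\alpha\lambda_2,\beta)}},\qquad
\|T_2(s)\|_\infty=\frac{1}{\sqrt{\mu(\alpha\lambda_2,\beta\lambda_2)}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=T_1$ and $d_i=\beta$, or $T=T_2$ and $d_i=\beta\lambda_i$, so that
$q_i^\top D=d_iq_i^\top$. Multiplying the differential equation in \eqref{eq:loop} by
$q_i^\top$ shows that $\xi_i=q_i^\top x$ satisfies
$\ddot\xi_i+d_i\dot\xi_i+\alpha\lambda_i\xi_i=q_i^\top\omega$. By \eqref{eq:Phi},
$\Phi_nx=\sum_{i\geq2}\xi_iq_i$, and so
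\[
T(s)=\begin{bmatrix}I_n\\ sI_n\end{bmatrix}
\sum_{i=2}^n\frac{q_iq_i^\top}{s^2+d_is+\alpha\lambda_i}.
\]
Each denominator is a quadratic with positive coefficients, so $T(s)$ is proper and
stable. Since the $q_i$ are orthonormal,
\[
T^H(\mathbf{j}\upsilon)T(\mathbf{j}\upsilon)
=\sum_{i=2}^n\frac{1+\upsilon^2}{(\alpha\lambda_i-\upsilon^2)^2+d_i^2\upsilon^2}\,
q_iq_i^\top ,
\]
and the largest eigenvalue of this matrix is the largest coefficient in the sum. Taking
the supremum over $\upsilon$, we get
\[
\|T(s)\|_\infty^2=\max_{2\leq i\leq n}\frac{1}{\mu(\alpha\lambda_i,d_i)}
=\frac{1}{\mu(\alpha\lambda_2,d_2)}.
\]
The last equality follows from part 1) of Lemma~\ref{lem:1}, because
$\lambda_i\geq\lambda_2$ and $d_i\geq d_2$.
\end{proof}

\subsection{Gain of the second-order MAS under the absolute velocity protocol}

\begin{theorem}[{\cite[Theorem 1]{Wang2022}}]\label{thm:1}
Let $\mathcal{G}$ be connected and undirected, and let $\alpha,\beta>0$. The MAS
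\eqref{eq:mas} with protocol \eqref{eq:abs} satisfies
\[
\|T_1(s)\|_\infty=\begin{dcases}
\frac{1}{\sqrt{(\alpha\lambda_2)^2-\big[\sqrt{(\alpha\lambda_2+1)^2-\beta^2}-1\big]^2}},
& \text{if } \beta<\sqrt{(\alpha\lambda_2)^2+2\alpha\lambda_2},\\
\frac{1}{\alpha\lambda_2},
& \text{if } \beta\geq\sqrt{(\alpha\lambda_2)^2+2\alpha\lambda_2}.
\end{dcases}
\]
\end{theorem}

\begin{proof}
Evaluate \eqref{eq:reduction} by part 2) of Lemma~\ref{lem:1}, with
$k=\alpha\lambda_2$ and $d=\beta$.
\end{proof}

\begin{remark}
This argument also avoids a slip in \cite{Wang2022}. Case (III) of the proof of
Theorem~1 there treats the situation where the mode of $\lambda_2$ peaks at zero
frequency and some higher mode does not. The squared peak gain of the first such mode
is bounded there by $(\alpha\lambda_2+1)^{-2}$, and this bound can fail. For the
unweighted path on three vertices with $\alpha=1$ and $\beta=\sqrt3$, we have
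$\lambda_2=1$, $\lambda_3=3$ and $1/\mu(3,\sqrt3)=1/(2\sqrt{13}-5)>1/4$. The theorem is
unaffected, since it needs only the bound $(\alpha\lambda_2)^{-2}$, which
Lemma~\ref{lem:1} provides.
\end{remark}

\subsection{Gain of the second-order MAS under the relative velocity protocol}

\begin{theorem}[{\cite[Theorem 2]{Wang2022}}]\label{thm:2}
Let $\mathcal{G}$ be connected and undirected, and let $\alpha,\beta>0$. The MAS
\eqref{eq:mas} with protocol \eqref{eq:rel} satisfies
\[
\|T_2(s)\|_\infty=\begin{dcases}
\frac{1}{\sqrt{(\alpha\lambda_2)^2-
\big[\sqrt{(\alpha\lambda_2+1)^2-(\beta\lambda_2)^2}-1\big]^2}},
& \text{if } \beta<\sqrt{\alpha^2+\frac{2\alpha}{\lambda_2}},\\
\frac{1}{\alpha\lambda_2},
& \text{if } \beta\geq\sqrt{\alpha^2+\frac{2\alpha}{\lambda_2}}.
\end{dcases}
\]
\end{theorem}

\begin{proof}
Evaluate \eqref{eq:reduction} by part 2) of Lemma~\ref{lem:1}, with
$k=\alpha\lambda_2$ and $d=\beta\lambda_2$. After division by $\lambda_2$, the
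condition $d<\sqrt{k^2+2k}$ becomes $\beta<\sqrt{\alpha^2+2\alpha/\lambda_2}$.
\end{proof}

\subsection{Protocol selection}

\begin{theorem}[{\cite[Theorem 3]{Wang2022}}]\label{thm:3}
Let $\mathcal{G}$ be connected and undirected. For the MAS \eqref{eq:mas} and every
pair $\alpha,\beta>0$, used in both protocols,
\begin{itemize}
\item[1)] if $\lambda_2<1$, then \eqref{eq:abs} outperforms \eqref{eq:rel};
\item[2)] if $\lambda_2>1$, then \eqref{eq:rel} outperforms \eqref{eq:abs};
\item[3)] if $\lambda_2=1$, then the two protocols perform equally well.
\end{itemize}
\end{theorem}

\begin{proof}
The two expressions in \eqref{eq:reduction} differ only in the damping, which is
$\beta$ for \eqref{eq:abs} and $\beta\lambda_2$ for \eqref{eq:rel}. Since $\mu$ is
non-decreasing in the damping, the protocol with the larger damping has a norm no
greater than the other. If $\lambda_2=1$, the expressions are identical.
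\end{proof}

\begin{remark}\label{rem:ties}
The value of $\mu$ was not needed for Theorem~\ref{thm:3}, but it tells us when the
comparison is strict, as does the case analysis in \cite{Wang2022}. By \eqref{eq:c},
$\mu(k,d)$ increases strictly with $d$ up to $d=\sqrt{k^2+2k}$ and is constant from
there on. For $\lambda_2\neq1$, the two norms are therefore equal if and only if
$\beta\min\{1,\lambda_2\}\geq\sqrt{(\alpha\lambda_2)^2+2\alpha\lambda_2}$.
\end{remark}

\begin{remark}
The two-step scheme of \cite{Wang2022} selects the protocol and then raises the tunable
gains. The second step is justified by \eqref{eq:reduction} and part 1) of
Lemma~\ref{lem:1}, which show that both norms are non-increasing in each of $\alpha$,
$\beta$ and $\lambda_2$. The limits of tuning a single gain also follow. For large
$\beta$, both norms equal $1/(\alpha\lambda_2)$. For fixed $d$ and large $k$, the first
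branch of \eqref{eq:c} gives $(k-c)(k+c+2)=d^2$, so that
$\mu(k,d)=d^2(k+c)/(k+c+2)\to d^2$ as $k\to\infty$. Hence
$\|T_1(s)\|_\infty\to1/\beta$ and $\|T_2(s)\|_\infty\to1/(\beta\lambda_2)$ as
$\alpha\to\infty$.
\end{remark}

\section{Examples}\label{sec:4}

For a star on at least three vertices with equal edge weights, $\lambda_2$ is the
common weight. We choose $\alpha$ so that $\alpha\lambda_2=4$. For $k=4$ and $d=3,4$,
identity \eqref{eq:square} reads
\[
(4-z)^2+9z=7(1+z)+(z-3)^2,\qquad (4-z)^2+16z=12(1+z)+(z-2)^2.
\]
Thus $\mu(4,3)=7$ and $\mu(4,4)=12$, while $\mu(4,d)=16$ for $d\geq\sqrt{24}$. The
first three rows of Table~\ref{tab:1} show the three alternatives of
Theorem~\ref{thm:3}, and the last row shows a tie of the kind described in
Remark~\ref{rem:ties}.

\begin{table}[htbp]
\centering
\caption{Exact $\mathcal{L}_2$ gains for weighted stars with $\alpha\lambda_2=4$.}
\label{tab:1}
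\begin{tabular}{ccccccl}
\toprule
$\lambda_2$ & $\alpha$ & $\beta$ & $\beta\lambda_2$ & $\|T_1(s)\|_\infty$ &
$\|T_2(s)\|_\infty$ & Smaller gain\\
\midrule
$3/4$ & $16/3$ & $4$ & $3$  & $1/\sqrt{12}$ & $1/\sqrt{7}$  & absolute protocol\\
$4/3$ & $3$    & $3$ & $4$  & $1/\sqrt{7}$  & $1/\sqrt{12}$ & relative protocol\\
$1$   & $4$    & $3$ & $3$  & $1/\sqrt{7}$  & $1/\sqrt{7}$  & tie\\
$2$   & $2$    & $5$ & $10$ & $1/4$         & $1/4$         & tie\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:5}

We have reproved the two gain formulas and the selection rule of \cite{Wang2022} for
all connected weighted undirected graphs and all positive tunable gains. By the
rescaling \eqref{eq:scaled}, the network has the $\mathcal{L}_2$ gain of a single
oscillator with stiffness $\alpha\lambda_2$, whose damping is $\beta$ under the
absolute protocol and $\beta\lambda_2$ under the relative one. The threshold
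$\lambda_2=1$ is the point where these two dampings agree, and the exact gains are read
off from identity \eqref{eq:square}. The proof relies on the symmetry of the Laplacian
matrix and makes no claim about directed graphs.

\end{document}
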